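\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\intercal}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title[Completeness following sequential experiments]{Completeness and
optimal unbiased tests following sequential experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After an experiment with a data-dependent stopping rule, the stopping time
and the final score are asymptotically sufficient for testing. We determine
when they are also boundedly complete. Consider the Gaussian limit experiment
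with one monitored score and any positive, finite stopping time, which may be
randomized or path dependent and may use any schedule of looks. We prove that
bounded completeness holds if and only if the experiment stops when the score
first leaves a time-varying interval. With several scores and finitely many
looks, the same is true with convex sets in place of intervals. This is the
Gaussian counterpart of the classical theorem on binomial sampling plans. It
covers the usual group sequential trials, although these are known not to be
complete. For continuously monitored, continuous boundaries of at most linear
growth, the conclusion extends to statistics with finite variance.

Under a moment condition on the stopping time, we then settle the existence of
uniformly most powerful unbiased tests in two cases. For a one-sided
hypothesis on a parameter orthogonal to the monitored scores, at any level
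below one half, existence is equivalent to bounded completeness. For a
two-sided hypothesis on the monitored parameter, we give an explicit necessary
and sufficient condition for symmetric designs with finitely many looks or
continuous boundaries. At their nominal levels, the O'Brien--Fleming design
satisfies it and the usual Pocock designs do not. Lastly, a batched bandit
whose final batch samples every arm is boundedly complete only if its final
allocation is non-random.
\end{abstract}
\maketitle

\section{Introduction}

Sequential experiments save observations by letting the data decide when to
stop, and they are now standard in clinical trials and online testing. Much
less is settled about how best to analyze them once they have stopped. For a
fixed sample, the classical theory of optimal procedures rests on two
properties of a statistic. Sufficiency says that nothing is lost by using only
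the statistic. Completeness says that a function of the statistic is
determined by its expectations. It is completeness that produces best unbiased
estimators, and uniformly most powerful unbiased (UMPU) tests when there are
nuisance parameters \citep{LS50}.

\citet{A23} establishes the first property asymptotically. Any test following
a stopping-time experiment is matched, in local power, by a function of
$(\tau,x(\tau))$, where $x(\cdot)$ is a Brownian motion with unknown drift and
$\tau$ is the limiting stopping time. His power bounds for unbiased tests
assume that a best unbiased test exists in this limit experiment, and he
verifies the assumption for one design, a pair of horizontal boundaries. This
paper studies the second property, and asks for which designs best unbiased
tests exist.

The existing evidence is discouraging, since $(\tau,x(\tau))$ is not complete
after a group sequential trial \citep{LH99}. Tests, however, are bounded
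functions, and this changes the answer. Our main result, Theorem
\ref{thm:main}, applies to an arbitrary positive and finite stopping time of a
scalar score. It states that $(\tau,x(\tau))$ is boundedly complete if and
only if the experiment never stops strictly between two paths that continue,
and that this holds if and only if it stops on first leaving a time-varying
interval. No regularity is assumed of the rule, the boundaries or the
monitoring schedule. With several scores, exit from convex sets is always
sufficient, and it is necessary when there are finitely many looks. Theorem
\ref{thm:unbounded} removes the restriction to bounded functions for
continuously monitored, continuous boundaries of at most linear growth. This
gives an attainable efficiency bound for asymptotically unbiased estimators.

We then turn to tests, assuming that $\tau$ has an exponential moment. Suppose
first that the score for the parameter of interest is orthogonal to the
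monitored scores, as under blinded monitoring. At any level below one half, a
one-sided UMPU test exists exactly when the design is boundedly complete, and
it is then the ordinary $z$-test (Theorem \ref{thm:blind}). Suppose next that
the parameter of interest is the monitored one. For symmetric designs with
finitely many looks or continuous boundaries, Theorem \ref{thm:umpu} gives an
explicit necessary and sufficient condition for a two-sided UMPU test to
exist. For bounded stopping times, these statements transfer to regular
parametric models (Proposition \ref{prop:asy}).

Adaptive sampling behaves differently from adaptive stopping. In a batched
experiment whose last batch samples every arm, any randomness in the final
allocation destroys bounded completeness (Theorem \ref{thm:batch}).

\subsection{Related literature}

For binomial sampling, \citet{GMS46}, \citet{W46} and \citet{S47} showed that
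a closed plan is boundedly complete exactly when no stopping point lies
between two continuation points at the same sample size. They called such
plans simple, and we keep the term. \citet{LSt50} gave a general necessary
condition for completeness and solved the Poisson and rectangular cases.
\citet{K90} studies multinomial plans, and \citet{LR72} study first-passage
plans for processes with independent increments. For Brownian motion,
\citet{LH98} prove completeness under linear boundaries, while \citet{LH99}
prove that it fails, and that no minimum variance unbiased estimator exists,
in group sequential trials. Unbiased estimators of the drift are due to
\citet{F83} and \citet{EF90}. We know of no earlier characterization of
bounded completeness in the Gaussian case. The binomial arguments use the
lattice, whereas a general Brownian stopping rule has no first look from which
to start an induction.

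The limit experiments that we use come from \citet{A23} and \citet{HP23}.
Results cited from the former are numbered as in its 2023 version.
\citet{CA23} derive optimal procedures among those that are valid conditional
on the realized design. Bounded completeness decides whether conditioning on
the nuisance statistics is forced by unconditional similarity or is an
additional restriction. \citet{AWZ25} construct asymptotically pivotal tests
for bandit experiments with nuisance parameters.

Several tools come from elsewhere. We use bounded point evaluations as the
obstruction to density, an idea familiar from polynomial approximation
\citep{T91}. The heat kernel in Lemma \ref{lem:bpe} is that of \citet{J77}.
The power-law mixture in the proof of Theorem \ref{thm:blind} is related to
the martingales of \citet{Sh67} and the inverse-power exceedance measures of
\citet{MP18}. Inequality (\ref{eq:ks}) is due to \citet{KS98}.

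\subsection{Examples}

\subsubsection{Continuous boundaries}
Wald's sequential probability ratio test, the triangular design of
\citet{An60} and repeated significance tests all stop on leaving an interval,
so all are boundedly complete. Designs with an inner futility wedge, such as
that of \citet{SW49}, are not. A symmetric pair of continuous boundaries
admits a UMPU test at every level exactly when the boundaries never widen.

\subsubsection{Group sequential trials}
The designs of \citet{OF79} and \citet{P77} are both boundedly complete. They
differ for the two-sided test of the monitored effect. Given its design, the
O'Brien--Fleming test is UMPU. After a Pocock design with critical value above
one, no test is UMPU at the nominal level.

\subsubsection{Bandit experiments}
Batched Thompson sampling gives every arm a positive share of every batch, and
its final allocation is random. It is therefore not boundedly complete.

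\section{Completeness in experiments involving stopping times}

\subsection{Setup and assumptions}\label{sec:setup}

We standardize the information matrix to the identity. Under $\PP_h$,
$h\in\R^d$, let $x(t)=ht+W(t)$, where $W$ is a standard Brownian motion. Let
$U$ be an independent uniform variable, and let $\mathcal F_t$ be the
right-continuous filtration generated by $U$ and $x(\cdot)$. The experimenter
observes the data up to an $\mathcal F_t$-stopping time $\tau$. The variable
$U$ can stand for any auxiliary data, independent of $x(\cdot)$, whose law
does not involve $h$.

\begin{asm}\label{as:finite}
$\PP_h(0<\tau<\infty)=1$ for every $h\in\R^d$.
\end{asm}

By Wald's likelihood ratio identity, the density of $\PP_h$ with respect to
$\PP_0$ on $\mathcal F_\tau$ is $L_h(\tau,x(\tau))$, where
\[
L_h(t,y):=\exp\{h^\tr y-t|h|^2/2\}.
\]
Let $\lambda$ be the law of $(\tau,x(\tau))$ under $\PP_0$. It has no atoms,
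because $x(t)$ has a density for each $t>0$. Almost sure statements refer to
$\PP_0$. We call the design \emph{boundedly complete} if every bounded Borel
function $f$ satisfying
\begin{equation}\label{eq:zero}
\E_h[f(\tau,x(\tau))]=0\quad\text{for all }h\in\R^d
\end{equation}
vanishes $\lambda$-almost everywhere. Equivalently, a test based on
$(\tau,x(\tau))$ is determined by its power function. The matching test in the
representation theorem of \citet{A23} is then unique.

\subsection{Characterization of bounded completeness}

For $t>0$, define the distribution of the continuing paths by
\[
u_t(B):=\PP_0(\tau>t,\ x(t)\in B),
\]
and let $I_t$ be the closed convex hull of its support. This set is empty if
$u_t=0$. We call $\tau$ \emph{simple} if
\[
\PP_0\big(x(\tau)\in\inter I_\tau\big)=0 .
\]
We call $\tau$ a \emph{convex exit rule} if there are a countable set
$D\subset(0,\infty)$ and closed convex sets $C_t$, possibly empty or
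unbounded, such that
\begin{equation}\label{eq:exit}
\tau=\inf\{t\in D:\ x(t)\notin C_t\}\quad\text{a.s.}
\end{equation}
The set $D$ may be dense, so continuous monitoring is included.

\begin{thm}\label{thm:main}
Suppose Assumption \ref{as:finite} holds, and consider the statements:
\begin{enumerate}
\item[(i)] the design is boundedly complete;
\item[(ii)] $\tau$ is simple;
\item[(iii)] $\tau$ is a convex exit rule.
\end{enumerate}
If $d=1$, the three statements are equivalent. They are also equivalent for
any $d$ if $\tau$ takes finitely many values. For any $d$ and any $\tau$,
(iii) implies (i).
\end{thm}

When $\tau$ is integer valued, this is an exact finite-sample statement about
independent normal observations with known variance.

The reason that (iii) suffices is as follows. If $|f|\le1$ satisfies
(\ref{eq:zero}), the contribution of the paths stopped by time $t$ must be
cancelled by the paths that continue, so it is at most $\PP_h(\tau>t)$. For
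large $|h|$ this is so small that the stopped paths, weighted by $f$ and run
forward to time $t$, can leave no net mass outside $C_t$. The converse is
harder. We show that at any point lying between continuing paths, a linear
combination of the $L_h$ is bounded by a constant times its
$L^1(\lambda)$ norm. If the experiment stops at such points, these
combinations cannot be dense in $L^1(\lambda)$.

\subsection{Unbounded statistics}

Let $d=1$ and $0\le t_0<T\le\infty$. Let $a,b$ be continuous real functions on
$[t_0,T]\cap\R$, with $a<b$ on $[t_0,T)$ and $|a(t)|+|b(t)|\le C(1+t)$ for
some $C$. If $t_0=0$, suppose that $a(0)<0<b(0)$. Consider the continuously
monitored rule
\begin{equation}\label{eq:cont}
\tau=T\wedge\inf\{t\ge t_0:\ x(t)\notin(a(t),b(t))\}.
\end{equation}

\begin{thm}\label{thm:unbounded}
Suppose the rule (\ref{eq:cont}) satisfies Assumption \ref{as:finite}. Let
$f(\tau,x(\tau))$ be integrable under every $\PP_h$ and satisfy
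(\ref{eq:zero}). If $t_0>0$, suppose also that $\E_0|f|^p<\infty$ for some
$p>1$. Then $f=0$ $\lambda$-almost everywhere.
\end{thm}

Thus, whenever a function of $h$ has an unbiased estimator with finite
variance, conditioning it on $(\tau,x(\tau))$ gives the unique uniformly
minimum variance unbiased estimator. For the drift, with $t_0>0$, this is
$\E_0[x(t_0)/t_0\mid\tau,x(\tau)]$. By \citet{LH99}, the conclusion fails when
the same boundaries are inspected only at finitely many interim looks.

\section{Optimal unbiased tests}

A level-$\alpha$ test is unbiased if its power is at least $\alpha$ under
every alternative. In this section we use the following moment condition. It
holds for all bounded rules and for horizontal boundaries.

\begin{asm}\label{as:moment}
$\E_0[e^{\epsilon\tau}]<\infty$ for some $\epsilon>0$.
\end{asm}

\subsection{Testing a parameter that is not monitored}

Suppose that we also observe, up to time $\tau$, a scalar score
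$\tilde x(t)=\delta t+\tilde W(t)$, where $\tilde W$ is a Brownian motion
independent of $(U,W)$. The rule $\tau$ is as before and does not use
$\tilde x$. We test $H_0:\delta\le0$ against $H_1:\delta>0$, with $h\in\R^d$ a
nuisance parameter. One example is a balanced two-arm trial with equal
variances that is monitored on the pooled outcomes. Put
$Z:=\tilde x(\tau)/\sqrt\tau$ and $\varphi_Z:=\I\{Z>\Phi^{-1}(1-\alpha)\}$.

\begin{thm}\label{thm:blind}
Suppose Assumptions \ref{as:finite} and \ref{as:moment} hold and
$0<\alpha<1/2$. The following are equivalent:
\begin{enumerate}
\item[(i)] a UMPU level-$\alpha$ test exists;
\item[(ii)] $\varphi_Z$ is UMPU;
\item[(iii)] the design is boundedly complete for $h$.
\end{enumerate}
In particular, if $d=1$ or $\tau$ takes finitely many values, a UMPU test
exists if and only if $\tau$ is a convex exit rule.
\end{thm}

Under a convex exit rule, every unbiased test has conditional null rejection
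probability $\alpha$ given $\tau$. In this problem, therefore, the conditional
form of $\alpha$-spending considered by \citet[Section 2.4]{A23} follows from
unbiasedness.

\subsection{Testing the monitored parameter}

Now let $d=1$, and test $H_0:h=0$ against $H_1:h\ne0$. For $k>0$ define
\[
s_k(y):=
\begin{cases}
k^2 & \text{if } y=0,\\
k|y|/\artanh(|y|/k) & \text{if } 0<|y|<k,\\
0 & \text{if } |y|\ge k .
\end{cases}
\]
This function is continuous and non-increasing in $|y|$. Given a point
$(t^*,k)$, set
\[
\mathcal A:=\{(t,y):\ t\ge t^*,\ |y|\le k\},\qquad
\mathcal R:=\{(t,y):\ t\le t^*-s_k(y)\}.
\]
These closed sets meet only at $(t^*,\pm k)$.

\begin{thm}\label{thm:umpu}
Suppose Assumptions \ref{as:finite} and \ref{as:moment} hold, and that
$\lambda$ is invariant under $(t,y)\mapsto(t,-y)$. Suppose also that either
$\tau$ takes finitely many values or $(\tau,|x(\tau)|)$ has connected support.
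For $\alpha\in(0,1)$, a UMPU level-$\alpha$ test exists if and only if the
support of $\lambda$ contains a point $(t^*,k)$, with $k>0$, for which
\[
\lambda(\mathcal R)=\alpha\quad\text{and}\quad\lambda(\mathcal A)=1-\alpha .
\]
In that case $\I\{(\tau,x(\tau))\in\mathcal R\}$ is UMPU.
\end{thm}

The condition requires that the experiment never stop outside
$\mathcal A\cup\mathcal R$. Rejections must come no later than acceptances. A
rejection at a score $y$ with $|y|<k$ must precede $t^*$ by at least $s_k(y)$.

\subsection{Attaining the bounds in the original experiment}

Consider iid observations from a model that is differentiable in quadratic
mean at $\theta_0$, with identity information. Let $x_n(\cdot)$ be the score
process, and let the sample size be $n\hat\tau$, with $\hat\tau$ bounded
uniformly in $n$. Here $x_n$ and $x$ collect all the scores, monitored or not.
Suppose that under $\theta_0$,
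\begin{equation}\label{eq:conv}
(\hat\tau,x_n(\hat\tau))\xrightarrow{d}(\tau,x(\tau)),\qquad\tau>0\ \text{a.s.}
\end{equation}
We use two facts from \citet[Theorem 1 and its proof]{A23}. First, the
log-likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$ is
$\log L_h(\hat\tau,x_n(\hat\tau))+o_P(1)$. Second, every subsequence of a
sequence of tests has a further subsequence along which the local power
$\beta_n(h)$ converges, for all $h$, to that of a test in the limit
experiment.

A sequence of tests is asymptotically unbiased if $\limsup\beta_n\le\alpha$ on
the null and $\liminf\beta_n\ge\alpha$ on the alternative. It is
asymptotically UMPU if, in addition, $\liminf\beta_n\ge\limsup\beta_n'$ on the
alternative for the power $\beta_n'$ of any asymptotically unbiased sequence.

\begin{prop}\label{prop:asy}
Suppose the conditions of this subsection hold.

(i) An asymptotically UMPU sequence of tests exists if and only if the limit
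experiment has a UMPU test. If $\varphi^*$ is such a test and is continuous
$\lambda$-almost everywhere, then $\varphi^*(\hat\tau,x_n(\hat\tau))$ is
asymptotically UMPU.

(ii) Let $d=1$ and let $\tau$ be as in (\ref{eq:cont}). Suppose $h$ has an
unbiased estimator with finite variance in the limit experiment, as it does if
$t_0>0$, and let $h^*$ be its conditional expectation given $(\tau,x(\tau))$.
Suppose that under each $h$, $\sqrt n(\hat\theta_n-\theta_0)$ converges to a
law $G_h$ with mean $h$ and finite variance. Then for every $h$ and every
convex $\ell\ge0$,
\[
\int\ell(y-h)\,G_h(dy)\ge\E_h[\ell(h^*-h)] .
\]
Some sequence of functions of $(\hat\tau,x_n(\hat\tau))$ attains equality for
all $h$ and $\ell$.
\end{prop}

The test $\varphi_Z$ is almost everywhere continuous. So is the version of the
test in Theorem \ref{thm:umpu} that rejects when $(\tau,x(\tau))$ is closer to
$\mathcal R$ than to $\mathcal A$. For the designs it covers, Theorem
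\ref{thm:umpu} also decides the existence hypothesis in the non-parametric
bounds of \citet[Propositions 4 and 6]{A23}.

\section{Completeness in batched experiments}

There are $K$ arms and $J$ batches. Let $\mathcal H_0=\sigma(U)$, and let
$\mathcal H_j$ also contain the data from the first $j$ batches. The
allocation $\pi_j\in[0,1]^K$ is $\mathcal H_{j-1}$-measurable. Given
$\mathcal H_{j-1}$, batch $j$ yields independent
$\mathcal N(\pi_{j,a}h_a,\pi_{j,a})$ scores for $a=1,\dots,K$. Let $x\in\R^K$
be the sum of the scores over batches, and let $q=\sum_j\pi_j$. The likelihood
ratio is $\exp\{\sum_a(h_ax_a-h_a^2q_a/2)\}$, so $(q,x)$ is sufficient.

\begin{thm}\label{thm:batch}
Suppose $\pi_{J,a}>0$ almost surely for every arm $a$. Then $(q,x)$ is
boundedly complete for $h\in\R^K$ if and only if $q$ is almost surely
constant.
\end{thm}

With $K=1$ this covers sample size re-estimation when the last stage is never
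empty. A blinded trial that stops at once on leaving an interval has a UMPU
test in the sense of Theorem \ref{thm:blind}. A blinded trial that uses the
same data to choose between two positive second-stage sizes has none.

\section{Applications}

\subsection{Continuous boundary designs}

\begin{cor}\label{cor:cont}
Suppose the rule (\ref{eq:cont}), with $a=-b$, satisfies Assumptions
\ref{as:finite} and \ref{as:moment}. A UMPU test of $h=0$ against $h\ne0$
exists at every level if and only if $b$ is non-increasing. The test then
rejects for small $\tau$, and breaks ties in favor of large $|x(\tau)|$.
\end{cor}

Constant $b$ gives the limit-experiment part of \citet[Lemma 1]{A23}. The
proof given there uses the independence of $\tau$ and the sign of $x(\tau)$,
which turns out not to be needed.

\subsection{Group sequential experiments}

Let $0<t_1<\dots<t_J=T$ with $J\ge2$. Stop at the first look $j<J$ at which
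$|x(t_j)|\ge b_j$, where $0<b_j<\infty$, and otherwise stop at $T$.

\begin{cor}\label{cor:gs}
A UMPU level-$\alpha$ test of $h=0$ against $h\ne0$ exists if and only if
$\PP_0(\tau<T)<\alpha$ and
\[
s_k(b_j)\le T-t_j\quad\text{for all }j<J,
\]
where $k$ solves $\PP_0(\tau<T)+\PP_0(\tau=T,\ |x(T)|\ge k)=\alpha$. The test
rejects if $\tau<T$ or $|x(T)|\ge k$.
\end{cor}

The O'Brien--Fleming design has $b_j=k$ at its nominal level. Its usual test
is therefore most powerful, at every alternative, among all unbiased tests
based on the same trial. The Pocock design has $b_j=c\sqrt{t_j}$ and
$k=c\sqrt T$. Letting $h\to0$ in (\ref{eq:ks}) below shows that
$s_k(b_j)\ge k^2-b_j^2=c^2(T-t_j)$. The condition therefore fails whenever
$c>1$.

\subsection{Bandit experiments}

Consider testing $h_1=0$ after batched Thompson sampling, with the other means
as nuisance parameters. Under the null, the scores from arm 1 can be generated
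from $U$. Theorem \ref{thm:batch}, applied to the remaining arms, shows that
their sufficient statistic is not boundedly complete. Hence there are exactly
similar tests whose conditional size given that statistic is not constant.
Conditioning on the nuisance arms is thus a real restriction on the class of
similar tests.

\section{Conclusion}

For one monitored score, bounded completeness is equivalent to stopping on
first exit from an interval. Most stopping rules used in practice have this
form, whereas batched bandits that keep sampling every arm are boundedly
complete only when their final allocation is fixed. We also obtained exact
criteria for the existence of best unbiased tests of orthogonal parameters
and, under symmetry, of the monitored parameter.

Three cases remain open. We have not characterized bounded completeness for
two or more scores with infinitely many looks. We have not treated UMPU tests
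of the monitored parameter under asymmetric designs. Nor have we treated a
secondary endpoint whose correlation with the monitored score is neither zero
nor $\pm1$.

\appendix
\section{Proofs}

The path $x(\cdot)$ is defined after $\tau$, although it is not observed
there. We write $f$ for $f(\tau,x(\tau))$, and $p_s$ for the density of
$W(s)$.

\subsection{Preliminary lemmas}

For $f\in L^1(\lambda)$ and $t>0$, define the signed measure
\[
v_t(B):=\E_0[f;\ \tau\le t,\ x(t)\in B].
\]
The variable $f\I\{\tau\le t\}$ is $\mathcal F_t$-measurable. So if $f$
satisfies (\ref{eq:zero}), then
\begin{equation}\label{eq:laplace}
\int e^{h^\tr y}v_t(dy)=e^{t|h|^2/2}\,\E_h[f;\tau\le t]
=-e^{t|h|^2/2}\,\E_h[f;\tau>t].
\end{equation}

\begin{lem}\label{lem:support}
Let $\nu$ be a finite signed measure on $\R$. Suppose that for some $C$ and
$\beta$, and all sufficiently large $r$,
\[
\int e^{ry}|\nu|(dy)\le Ce^{Cr^2}\quad\text{and}\quad
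\Big|\int e^{ry}\nu(dy)\Big|\le Ce^{\beta r}.
\]
Then $\nu$ vanishes on $(\beta,\infty)$.
\end{lem}

\begin{proof}
Translate so that $\beta=0$. The function
$G(z):=\int_{(0,\infty)}e^{zy}\nu(dy)$ is entire. There are constants $M,C'>0$
such that $|G|\le M$ on the closed left half-plane and on the positive real
axis, and $|G(r+i\xi)|\le Me^{C'r^2}$ for $r\ge0$.

Fix $\epsilon>0$ and put $G_\epsilon(z):=G(z)e^{i\epsilon z^2}$, so that
$|G_\epsilon(r+i\xi)|=|G(r+i\xi)|e^{-2\epsilon r\xi}$. In the first quadrant,
$|G_\epsilon|\le M$ wherever $\xi\ge C'r/(2\epsilon)$. The rest of the
quadrant is a sector of opening less than $\pi/2$. On this sector $G_\epsilon$
has order at most two, and it is bounded by $M$ on both edges. The
Phragm\'en--Lindel\"of principle gives $|G_\epsilon|\le M$ there as well. Let
$\epsilon\downarrow0$ and use $G(\bar z)=\overline{G(z)}$. Then $G$ is bounded
on the plane, hence constant. Since $G(r)\to0$ as $r\to-\infty$, we get $G=0$.
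Uniqueness of Fourier transforms completes the proof.
\end{proof}

\begin{lem}\label{lem:sweep}
Suppose (\ref{eq:exit}) holds, $f\in L^1(\lambda)$, and $v_t$ vanishes outside
$C_t$ for every $t\in D$. Then $f=0$ almost surely.
\end{lem}

\begin{proof}
For $t\in D$, the event $x(t)\notin C_t$ implies $\tau\le t$. Let $\Psi$ be a
bounded function of $(x(s))_{s\ge t}$. By the Markov property,
\begin{equation}\label{eq:markov}
\E_0[f\,\I\{x(t)\notin C_t\}\Psi]
=\int_{\R^d\setminus C_t}\E_0[\Psi\mid x(t)=y]\,v_t(dy)=0 .
\end{equation}
Fix a bounded continuous function $\phi$ and a finite set
$F=\{t_1<\dots<t_m\}\subset D$. Let $Y_j$ be the value of $\phi(t,x(t))$ at
the first $t\in\{t_j,\dots,t_m\}$ with $x(t)\notin C_t$, and let $Y_j=0$ if
there is no such $t$. Put $Y_{m+1}=0$. Then
\[
Y_j-Y_{j+1}=\I\{x(t_j)\notin C_{t_j}\}\big(\phi(t_j,x(t_j))-Y_{j+1}\big).
\]
Summing over $j$ and using (\ref{eq:markov}) gives $\E_0[fY_1]=0$. As $F$
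increases to $D$, $Y_1\to\phi(\tau,x(\tau))$ almost surely. Thus
$\int f\phi\,d\lambda=0$ for all bounded continuous $\phi$.
\end{proof}

Let $\mathcal G$ be the linear span of $\{L_h:h\in\R^d\}$, and let $\|\cdot\|$
be the norm of $L^1(\lambda)$. By the Hahn--Banach theorem, the design is
boundedly complete if and only if $\mathcal G$ is dense in $L^1(\lambda)$.
Every $g\in\mathcal G$ solves $\partial_tg+\frac12\Delta g=0$. Assumption
\ref{as:finite} gives $\E_0[L_h(\tau,x(\tau))]=1$, so
$g(t\wedge\tau,x(t\wedge\tau))$ is a uniformly integrable $\PP_0$-martingale.
Define the lower semicontinuous function
\[
M(t,y):=\sup\{|g(t,y)|:\ g\in\mathcal G,\ \|g\|\le1\}.
\]

\begin{lem}\label{lem:bpe}
Suppose that $d=1$, or that $\tau$ takes finitely many values. If $t>0$ and
$y\in\inter I_t$, then $M(t,y)<\infty$.
\end{lem}

\begin{proof}
Suppose first that $\tau$ takes finitely many values. Choose $s>0$ such that
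$\tau>t$ implies $\tau\ge t+s$. By the martingale property,
\[
\|g\|\ge\E_0\big[|g(t+s,x(t+s))|;\tau>t\big]
=\int|g(t+s,z)|\,p_s(z-y)\,\rho(z)\,dz,
\]
where
\[
\rho(z):=\int\exp\Big\{\frac{(z-y)^\tr(z'-y)}{s}-\frac{|z'-y|^2}{2s}\Big\}
u_t(dz').
\]
The function $\rho$ is positive and continuous. It tends to infinity with
$|z|$, because $y$ is interior to the convex hull of the support of $u_t$.
Hence $\inf\rho>0$. Since $g(t,y)=\int g(t+s,z)p_s(z-y)\,dz$, we obtain
$M(t,y)\le1/\inf\rho$.

Now let $d=1$ and let $\tau$ be arbitrary. Suppose $M(t,y)=\infty$. Then there
are $g_n\in\mathcal G$ with $\|g_n\|\le2^{-n}$ and $|g_n(t,y)|\to\infty$.

\emph{Step 1: the $g_n$ are uniformly bounded on a rectangle on each side of
$y$.} Doob's inequality gives
$\PP_0(\sup_{s\le\tau}|g_n(s,x(s))|>1)\le2^{-n}$. By the Borel--Cantelli
lemma, the graph of $x(\cdot)$ over $[0,\tau]$ almost surely lies in one of
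the closed sets $K_m:=\{\sup_n|g_n|\le m\}$. Also, $\PP_0(\tau>t,x(t)>y)>0$.
So there are $m$ and $\eta>0$ such that, with positive probability, $x(t)>y$
and the graph over $[t,t+\eta]$ lies in $K_m$.

Let $P(z,s)$ be the probability that a Brownian motion started from $z$ at
time $t$ has its graph over $[t,t+s]$ in $K_m$. By the Markov property,
$P(z,\eta)>0$ for a set of $z>y$ of positive Lebesgue measure. For these $z$,
Blumenthal's zero--one law gives $P(z,s)\uparrow1$ as $s\downarrow0$.

Consider two independent Brownian motions started from $0$ and $1$. Let
$\kappa>0$ be the probability that each stays within distance less than $1/3$
of its starting point during $[0,1]$, and that they meet during $[1,2]$. For
some $s_0>0$, the set $\{z>y:P(z,s_0)>1-\kappa/2\}$ has positive measure. It
therefore contains points $z$ and $z+r$ with $r>0$ and $2r^2<s_0$. By scaling
and a union bound, there exist two continuous curves starting from $(t,z)$ and
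$(t,z+r)$ with the following properties. They stay within $r/3$ of their
starting heights until time $t+r^2$, they meet by time $t+2r^2$, and they lie
in $K_m$ until then.

A Brownian motion started between these curves must hit one of them by the
time they meet. Optional stopping therefore gives $|g_n|\le m$ between the
curves, and in particular on $[t,t+r^2]\times[z+r/3,z+2r/3]$. The same
argument applies below $y$. We obtain $\epsilon>0$ and non-degenerate compact
intervals $B_-\subset(-\infty,y)$ and $B_+\subset(y,\infty)$ such that the
$g_n$ are uniformly bounded on $[t,t+\epsilon]\times(B_-\cup B_+)$.

\emph{Step 2: the rectangles control the value at $(t,y)$.} Let $\zeta$ be a
function of Gevrey class $3/2$ that equals one on $(0,\epsilon/3]$ and zero on
$[2\epsilon/3,\infty)$. Put $\vartheta(s):=\zeta(s)p_s(0)$. On each compact
subset of $(0,\infty)$ we have $|\vartheta^{(j)}|\le C^{j+1}(j!)^{3/2}$ for
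some $C$. Hence
\[
H(s,z):=\sum_{j\ge0}\frac{2^j\vartheta^{(j)}(s)z^{2j}}{(2j)!}
\]
converges locally uniformly on $(0,\infty)\times\R$, together with its
derivatives, and solves $\partial_sH=\frac12\partial_z^2H$. For $s<\epsilon/3$
it is the Taylor series of $p_s(z)$, and so equals $p_s(z)$. For
$s>2\epsilon/3$ it vanishes.

Let $\chi$ be smooth and compactly supported, equal to one between $B_-$ and
$B_+$, with $\chi'$ supported in $B_-\cup B_+$. For $g\in\mathcal G$, the
integral $\int g(t+s,z)H(s,z-y)\chi(z)\,dz$ tends to $g(t,y)$ as
$s\downarrow0$ and is zero at $s=\epsilon$. Differentiating in $s$ and
integrating by parts in $z$ gives
\[
g(t,y)=\int_0^\epsilon\!\int_{B_-\cup B_+}g(t+s,z)
\Big[\partial_zH(s,z-y)\chi'(z)+\tfrac12H(s,z-y)\chi''(z)\Big]dz\,ds .
\]
The bracket is bounded, because $B_\pm$ lie at a positive distance from $y$.
By Step 1, the sequence $g_n(t,y)$ is bounded. This is a contradiction.
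\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection*{(iii) implies (i)}
Let $|f|\le1$ satisfy (\ref{eq:zero}), and fix $t\in D$. By
(\ref{eq:laplace}),
\[
\Big|\int e^{h^\tr y}v_t(dy)\Big|\le e^{t|h|^2/2}\,\PP_h(\tau>t)
=\int e^{h^\tr y}u_t(dy).
\]
The measure $u_t$ is carried by $C_t$, and $|v_t|(dy)\le p_t(y)\,dy$. Suppose
$C_t\subset\{y:w^\tr y\le\beta\}$ for a unit vector $w$. Fix $h_0\in\R^d$, and
let $\nu$ be the image of $e^{h_0^\tr y}v_t(dy)$ under $y\mapsto w^\tr y$.
Taking $h=h_0+rw$ shows that Lemma \ref{lem:support} applies to $\nu$. Hence
$\int_{\{w^\tr y>\beta\}}e^{h_0^\tr y}v_t(dy)=0$. Since $h_0$ is arbitrary,
$v_t$ vanishes on $\{w^\tr y>\beta\}$. The complement of $C_t$ is a countable
union of such half-spaces. Lemma \ref{lem:sweep} now gives $f=0$.

\subsubsection*{(i) implies (ii)}
Suppose $\tau$ is not simple. By Lemma \ref{lem:bpe}, $\lambda(M\le m)>0$ for
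some $m\in(0,\infty)$. Since $\lambda$ has no atoms, there is a set
$B\subset\{M\le m\}$ with $0<\lambda(B)\le1/(2m)$. Every $g\in\mathcal G$ then
satisfies $\int_B|g|\,d\lambda\le\|g\|/2$. This inequality passes to the
closure of $\mathcal G$, and it fails for the indicator of $B$. So
$\mathcal G$ is not dense.

\subsubsection*{(ii) implies (iii)}
We prove (\ref{eq:exit}) with $C_t=I_t$. Let $D\subset(0,\infty)$ be countable
and contain the atoms of $\tau$, and put
$\sigma:=\inf\{t\in D:x(t)\notin I_t\}$. For each $t$ we have $x(t)\in I_t$
almost surely on $\{\tau>t\}$, so $\sigma\ge\tau$. If $t$ is an atom of
$\tau$, then $x(t)\notin I_t$ almost surely on $\{\tau=t\}$, by simplicity and
because $\partial I_t$ is Lebesgue null. So $\sigma=\tau$ on this event. This
settles the case in which $\tau$ takes finitely many values.

Now let $d=1$. Write $\underline b(t):=\inf I_t$ and $\bar b(t):=\sup I_t$,
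with values in $[-\infty,\infty]$. These are Borel functions; for example,
$\bar b(t)>y$ if and only if $\PP_0(\tau>t,x(t)>y)>0$. Enlarge $D$ so that
$\{(t,\bar b(t)):t\in D\}$ is dense in the graph of $\bar b$, viewed in
$(0,\infty)\times[-\infty,\infty]$, and do the same for $\underline b$. Let
$\lambda'$ be the restriction of $\lambda$ to times that are not atoms of
$\tau$. By simplicity, $\lambda'$-almost every point $(s,y)$ has
$y\ge\bar b(s)$ or $y\le\underline b(s)$. The two cases are symmetric, and we
treat the first.

Suppose that $\liminf_{t\downarrow s}(\bar b(t)-y)/\sqrt{t-s}<\infty$. By the
choice of $D$, there are a constant $A$ and times $t_j\in D$, strictly
decreasing to $s$, with $\bar b(t_j)<y+A\sqrt{t_j-s}$. A Brownian motion
started from $(s,y)$ exceeds $\bar b(t_j)$ at time $t_j$, for infinitely many
$j$, with probability at least $1-\Phi(A)$. By Blumenthal's law this
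probability is one. The strong Markov property gives $\sigma=\tau$ almost
surely when $(\tau,x(\tau))$ is such a point.

It remains to show that $\lambda'(N)=0$, where
$N:=\bigcap_{A\ge0}\bigcup_{\eta>0}N_{A,\eta}$ and
\[
N_{A,\eta}:=\big\{(s,y):\ y\ge\bar b(s),\ \
\bar b(t)\ge y+A\sqrt{t-s}\ \text{ for all }t\in(s,s+\eta)\big\}.
\]
These sets are Borel, since it suffices to check $t\in D$. The set $N$ is a
countable union of sets of the form
\[
B=N\cap N_{0,\eta_0}\cap(S\times[-R,R]),
\]
where $S\subset(0,\infty)$ is a compact interval of length less than $\eta_0$.
Fix such a set $B$. If $(s,y)$ and $(t,y')$ lie in $B$ and $s<t$, then
\begin{equation}\label{eq:mono}
\bar b(s)\le y\le\bar b(t)\le y' .
\end{equation}
Thus $\tilde b:=\max(\bar b,-R)$ is non-decreasing on the time projection of
$B$, and takes values in $[-R,R]$ there.

Fix $A,\eta>0$ and a compact set $K\subset B\cap N_{A,\eta}$. Divide $S$ into
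finitely many non-overlapping closed intervals of length less than $\eta$. For
each interval that meets the time projection of $K$, let $s_j\le t_j$ be the
first and last times at which it does so, and choose $y_j$ with
$(s_j,y_j)\in K$. If $s_j<t_j$, then
\[
A\sqrt{t_j-s_j}\le\bar b(t_j)-y_j\le\tilde b(t_j)-\tilde b(s_j).
\]
Consequently $\sum_j\sqrt{t_j-s_j}\le2R/A$.

A path that stops in $K$ during $(s_j,t_j]$ is still running at time $s_j$, so
almost surely $x(s_j)\le\bar b(s_j)\le y_j$. By (\ref{eq:mono}), it also has
$x(\tau)\ge y_j$. The probability of this is at most
\[
\PP_0\Big(x(s_j)\le y_j\le\max_{[s_j,t_j]}x\Big)
\le\frac{\E\big[\max_{[0,t_j-s_j]}W\big]}{\sqrt{2\pi s_j}}
\le C\sqrt{t_j-s_j},
\]
where $C$ depends only on $S$. The times $s_j$ carry no $\lambda'$-mass. Hence
$\lambda'(K)\le2CR/A$. By inner regularity, the same bound holds for
$B\cap N_{A,\eta}$. These sets increase to $B$ as $\eta\downarrow0$. Letting
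$A\to\infty$ gives $\lambda'(B)=0$. \qed

\subsection{Proof of Theorem \ref{thm:unbounded}}

Wiener measure charges every non-empty open set of paths starting at zero.
Hence $I_t=[a(t),b(t)]$ for positive $t\in[t_0,T)$. Also $I_t=\R$ for
$0<t<t_0$, and $I_t=\emptyset$ for $t\ge T$. The rule is therefore simple, and
the preceding proof gives (\ref{eq:exit}) with $C_t=I_t$. By Lemma
\ref{lem:sweep}, it suffices to show that $v_t$ vanishes outside $I_t$. For
$t\ge T$, (\ref{eq:laplace}) gives $v_t=0$ directly.

Fix a positive $t\in[t_0,T)$ and $\beta>b(t)$. By continuity and linear
growth, there is $A>0$ such that $b(s)\le\beta+A(s-t)$ for all $s\ge t$ in the
domain of $b$. On $\{\tau>t\}$ we have $x(\tau)\le b(\tau)$. So for $h\ge2A$,
(\ref{eq:laplace}) gives
\[
\Big|\int e^{hy}v_t(dy)\Big|
\le\E_0\big[|f|\,e^{hx(\tau)-h^2(\tau-t)/2};\ \tau>t\big]
\le e^{\beta h}\,\E_0|f| .
\]
Moreover, for some $C$,
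\[
\int e^{hy}|v_t|(dy)\le\E_0\big[|f|e^{hx(t)};\ \tau\le t\big]\le Ce^{Ch^2}.
\]
If $t_0=0$, the last bound follows by conditioning on $\mathcal F_\tau$, since
$x(\tau)$ is bounded on $\{\tau\le t\}$. If $t_0>0$, it follows from
H\"older's inequality. Lemma \ref{lem:support} shows that $v_t$ vanishes on
$(\beta,\infty)$, and hence on $(b(t),\infty)$. The lower boundary is treated
in the same way. \qed

\subsection{Proof of Theorem \ref{thm:blind}}

Write $c:=\Phi^{-1}(1-\alpha)>0$ and
\[
\ell_\delta:=e^{\delta\sqrt\tau Z-\delta^2\tau/2},\qquad
\kappa_\delta:=e^{\delta\sqrt\tau c-\delta^2\tau/2}.
\]
Below, $\E_h$ denotes expectation at $\delta=0$. There $Z$ is standard normal
and independent of $(\tau,x(\tau))$. The power of a test $\varphi$ at
$(\delta,h)$ is $\E_0[\varphi\ell_\delta L_h]$. It is continuous in $\delta$
by Scheff\'e's lemma, so an unbiased test has $\E_h[\varphi]=\alpha$ for all
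$h$. The test $\varphi_Z$ is unbiased.

\subsubsection*{(iii) implies (ii)}
This is the classical argument. Bounded completeness gives
$\E_0[\varphi\mid\tau,x(\tau)]=\alpha$ for every unbiased $\varphi$. For
$\delta>0$ we have $(\varphi_Z-\varphi)(\ell_\delta-\kappa_\delta)\ge0$.
Therefore
\[
\E_0[(\varphi_Z-\varphi)\ell_\delta L_h]
\ge\E_0[(\varphi_Z-\varphi)\kappa_\delta L_h]=0 .
\]

\subsubsection*{(ii) implies (iii)}
Let $|f|\le1$ satisfy (\ref{eq:zero}). For small $|\epsilon|$, consider the
test $\I\{Z>\Phi^{-1}(1-\alpha-\epsilon f)\}$. Its power is
$\E_h[\Phi(\delta\sqrt\tau+\Phi^{-1}(\alpha+\epsilon f))]$. This equals
$\alpha$ at $\delta=0$ and increases with $\delta$, so the test is unbiased.
By (ii), for each $\delta>0$ and $h$, the power is maximized at $\epsilon=0$.
The integrand has a bounded derivative in $\epsilon$, and differentiating
gives $\E_h[f\kappa_\delta]=0$.

Fix $h$. Define $\mu(B):=\E_h[f;\log\sqrt\tau\in B]$ and
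$k(v):=\exp(ce^v-e^{2v}/2)$. We have shown that $\int k(v+v')\mu(dv')=0$ for
all $v$. The same then holds with $k'$ in place of $k$. The function $k'$
decays exponentially in both directions and has integral $-1$. Its Fourier
transform is therefore analytic near the real line and has only isolated
zeros. It follows that $\mu=0$. Consequently,
$\E_0[f\psi(\tau)e^{h^\tr x(\tau)}]=0$ for every $h$ and every bounded $\psi$
with compact support. Uniqueness of Laplace transforms gives $f=0$.

\subsubsection*{(i) is equivalent to (ii)}
Only one direction needs proof. For $\gamma\in(0,1)$, define
\[
F_\gamma(z):=\int_0^\infty\big(e^{uz-u^2/2}-1\big)u^{-1-\gamma}\,du .
\]
This is finite and strictly increasing in $z$. Also, $F_\gamma(c)$ is
continuous in $\gamma$, tends to $-\infty$ as $\gamma\downarrow0$, and tends
to $+\infty$ as $\gamma\uparrow1$. Choose $\gamma$ with $F_\gamma(c)=0$.

Let $\varphi$ be UMPU. At $h=0$, it has the same size as $\varphi_Z$ and at
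least the same power for all $\delta>0$. Substituting $u=\delta\sqrt\tau$
gives
\[
0\le\int_0^\infty\E_0[(\varphi-\varphi_Z)(\ell_\delta-1)]\,
\delta^{-1-\gamma}\,d\delta
=\E_0\big[(\varphi-\varphi_Z)\tau^{\gamma/2}F_\gamma(Z)\big].
\]
Fubini's theorem applies because $\E_0[\tau^{\gamma/2}]<\infty$ and
$\E_0|e^{uZ-u^2/2}-1|\le C\min(u,1)$. The last integrand is non-positive, and
it is negative wherever $\varphi\ne\varphi_Z$ and $Z\ne c$. Hence
$\varphi=\varphi_Z$ almost surely.

The final claim of the theorem follows from Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:umpu}}

We use the following sharp inequality of \citet{KS98}. For $|y|<k$,
\begin{equation}\label{eq:ks}
\cosh(hk)+\frac yk\sinh(hk)\le e^{hy+h^2s/2}\ \text{ for all }h
\quad\Longleftrightarrow\quad s\ge s_k(y).
\end{equation}
To verify it, put $u_0=\artanh(y/k)$, so that the left side is
$\cosh(hk+u_0)/\cosh u_0$. Bounding the concave function
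$v\mapsto\log\cosh\sqrt v$ by its tangent at $u_0^2$ gives the inequality with
$s=s_k(y)$. Equality holds at $hk=-2u_0$, which shows sharpness for $y\ne0$.
For $y=0$, let $h\to0$.

By Assumption \ref{as:moment} and the Cauchy--Schwarz inequality, $x(\tau)$
has an exponential moment. Power functions are therefore twice continuously
differentiable near zero. As in \citet[Proposition 2]{A23}, every unbiased
test satisfies
\begin{equation}\label{eq:local}
\E_0[\varphi]=\alpha,\qquad\E_0[x(\tau)\varphi]=0 .
\end{equation}

\subsubsection*{Sufficiency}
Define the affine function
\begin{equation}\label{eq:chord}
\Lambda_h(y):=e^{-h^2t^*/2}\Big(\cosh(hk)+\frac yk\sinh(hk)\Big),
\end{equation}
which agrees with $L_h(t^*,\cdot)$ at $\pm k$. By convexity of the
exponential, $L_h\le\Lambda_h$ on $\mathcal A$. By convexity and
(\ref{eq:ks}), $L_h\ge\Lambda_h$ on $\mathcal R$. The indicator $\varphi^*$ of
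$\mathcal R$ satisfies (\ref{eq:local}), by symmetry. For any other $\varphi$
satisfying (\ref{eq:local}),
\[
\E_h[\varphi^*-\varphi]=\E_0[(\varphi^*-\varphi)(L_h-\Lambda_h)]\ge0 .
\]
Taking $\varphi\equiv\alpha$ shows that $\varphi^*$ is unbiased. So it is
UMPU.

\subsubsection*{Necessity}
Let $\varphi$ be UMPU. By sufficiency, we may take it to be a function of
$(\tau,x(\tau))$. Its reflection is also UMPU, so after averaging we may take
it to be symmetric.

\emph{Step 1: the power of $\varphi$ is at least $\alpha+c_0\min(h^2,1)$ for
some $c_0>0$.} It suffices to exhibit one level-$\alpha$ test with this
property. For small $t_1>0$, put $\xi:=x(t_1)/\sqrt{t_1}$, and accept on the
event $E:=\{\tau>t_1,\ |\xi|\le k_1\}$, where $k_1$ is chosen so that
$\PP_0(E)=1-\alpha$. The law of $\xi$ given $E$ is symmetric, because the
strong Markov property gives
$u_t=\mathcal N(0,t)-\int_{\{s\le t\}}\mathcal N(y,t-s)\,\lambda(ds,dy)$.

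As $t_1\downarrow0$, we have $k_1\to\Phi^{-1}(1-\alpha/2)$, and the law of
$\xi$ given $E$ converges to a truncated standard normal law. The even moments
of the latter are strictly below those of the standard normal. Hence, for
small $t_1$, there is $\theta<1$ such that
\[
\E_0[\xi^{2j}\mid E]\le\theta^j(2j-1)!!\quad\text{for all }j\ge1 .
\]
Indeed, for large $j$ this follows from the boundedness of $k_1$, and for the
finitely many other $j$ it follows from the convergence. Therefore
\[
\PP_h(E)=(1-\alpha)e^{-h^2t_1/2}\,\E_0[\cosh(h\sqrt{t_1}\,\xi)\mid E]
\le(1-\alpha)e^{-(1-\theta)h^2t_1/2},
\]
as required.

\emph{Step 2: multipliers.} If a test $\psi$ satisfies (\ref{eq:local}), then
$|\E_h[\psi]-\alpha|\le C\min(h^2,1)$. By Step 1,
$(1-\epsilon)\varphi+\epsilon\psi$ is unbiased for small $\epsilon>0$. So
$\varphi$ maximizes power, at each $h$, among all tests satisfying
(\ref{eq:local}).

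The tests $\alpha+\epsilon_1+\epsilon_2\operatorname{sign}x(\tau)$ show that
$(\alpha,0)$ is interior to the set of attainable values of
$(\E_0[\psi],\E_0[x(\tau)\psi])$. The necessity part of the generalized
Neyman--Pearson lemma \citep[Theorem 3.6.1(iv)]{LR05} then gives, for each
$h$, an affine function $\Lambda_h(y)$ such that, almost everywhere,
$\varphi=1$ where $L_h>\Lambda_h$ and $\varphi=0$ where $L_h<\Lambda_h$. Let
$R$ and $A$ be the supports of $\varphi\,d\lambda$ and
$(1-\varphi)\,d\lambda$. These are symmetric closed sets of positive measure,
and together they cover the support of $\lambda$. By continuity,
\begin{equation}\label{eq:sep}
L_h\ge\Lambda_h\ \text{on }R,\qquad L_h\le\Lambda_h\ \text{on }A .
\end{equation}
Averaging over $\pm y$ gives
\begin{equation}\label{eq:sym}
\cosh(hy)e^{-h^2t/2}\ge\Lambda_h(0)\ \text{on }R,\qquad
\cosh(hy)e^{-h^2t/2}\le\Lambda_h(0)\ \text{on }A .
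\end{equation}

\emph{Step 3: $R$ and $A$ meet.} This is immediate if $(\tau,|x(\tau)|)$ has
connected support. Otherwise, let $T$ be the largest atom of $\tau$. The line
$\{T\}\times\R$ lies in the support of $\lambda$, so if $R$ and $A$ were
disjoint, it would lie in one of them and avoid the other. It cannot lie in
$A$, because no affine function dominates $e^{hy}$ when $h\ne0$. If it lay in
$R$, then any $(t,y)\in A$ would have $t<T$. But (\ref{eq:sym}) would give
$\cosh(hy)e^{-h^2t/2}\le e^{-h^2T/2}$, which is false. Hence
$(t^*,\pm k)\in R\cap A$ for some $t^*$ and some $k\ge0$.

\emph{Step 4: the shape of $R$ and $A$.} By (\ref{eq:sym}),
$\Lambda_h(0)=\cosh(hk)e^{-h^2t^*/2}$. Letting $h\to\infty$ in (\ref{eq:sym})
shows that $t\le t^*$ on $R$ and $t\ge t^*$ on $A$. In particular, $t^*>0$.

Suppose $k=0$. Letting $h\to0$ in (\ref{eq:sym}) gives $y^2\le t-t^*$ on $A$.
Since $\lambda(A)>0$ and $\lambda$ has no atoms, $\PP_0(\tau>t^*)>0$. On this
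event the stopping point lies in $A$. Optional stopping then yields the
contradiction
\[
0\ge\E_0[x(\tau)^2-(\tau-t^*);\ \tau>t^*]=\E_0[x(t^*)^2;\ \tau>t^*]>0 .
\]
So $k>0$, and (\ref{eq:sep}) forces $\Lambda_h$ to be the function
(\ref{eq:chord}).

If $|y|>k$, then $\Lambda_h(y)<0$ for some $h$, so $A$ contains no point with
this value of $y$. Thus $A\subset\mathcal A$. If $(t,y)\in R$ and $|y|<k$,
then (\ref{eq:sep}) and (\ref{eq:ks}) give $t^*-t\ge s_k(y)$. Thus
$R\subset\mathcal R$. Since $\lambda(\mathcal A\cap\mathcal R)=0$, the test
$\varphi$ is almost everywhere one on $\mathcal R$ and zero on $\mathcal A$.
Hence $\lambda(\mathcal R)=\alpha$ and $\lambda(\mathcal A)=1-\alpha$. \qed

\subsection{Proof of Proposition \ref{prop:asy}}

We first show that every Borel statistic $F(\tau,x(\tau))$ can be attained.
Choose continuous functions $F_m$ converging to $F$ in $\lambda$-probability,
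with values in $[0,1]$ if $F$ is a test. If $m(n)\to\infty$ slowly enough,
then $F_{m(n)}(\hat\tau,x_n(\hat\tau))$ converges in law to $F(\tau,x(\tau))$,
jointly with (\ref{eq:conv}). The likelihood expansion and Le Cam's third
lemma extend this convergence to every $h$. If $F$ is almost everywhere
continuous, $F$ itself can be used.

(i) Subsequential limits of asymptotically unbiased sequences are unbiased
tests of the limit experiment. So a sequence that attains a UMPU test is
asymptotically UMPU. Conversely, every unbiased test of the limit experiment
is attained by an asymptotically unbiased sequence. So any subsequential limit
of an asymptotically UMPU sequence is UMPU.

(ii) Along a subsequence, $\sqrt n(\hat\theta_n-\theta_0)$ converges under
$\theta_0$, jointly with (\ref{eq:conv}), to some variable $Y$. By the third
lemma, $G_h(B)=\E_0[\I\{Y\in B\}L_h(\tau,x(\tau))]$. Hence
$\E_0[Y\mid\tau,x(\tau)]$ is unbiased for $h$ and is square integrable under
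$\PP_0$. By Theorem \ref{thm:unbounded}, it equals $h^*$. Jensen's inequality
gives the bound, and taking $F=h^*$ above gives attainment. \qed

\subsection{Proof of Theorem \ref{thm:batch}}

If $q$ is constant, the laws of $x$ form a full exponential family, which is
complete. Suppose that $q$ is not constant. Let $\mathcal H_{-1}$ be trivial,
and let $j\in\{0,\dots,J-1\}$ be the smallest index such that $q$ is
$\mathcal H_j$-measurable, up to null sets. Let $(q',x')$ be the cumulative
allocation and score after batch $j$. Then $q'$ is
$\mathcal H_{j-1}$-measurable, and $r:=q-q'$ has entries in $(0,J]$. The
martingale property of the likelihood ratio gives
\[
\E_0[e^{h^\tr x}\mid\mathcal H_j]=e^{h^\tr x'+\sum_ah_a^2r_a/2}.
\]
So given $\mathcal H_j$, the vector $x$ has the normal density
$\phi(\cdot\,;x',r)$ with mean $x'$ and covariance $\operatorname{diag}(r)$.

Choose a coordinate $\chi$ of $q$ that is not $\mathcal H_{j-1}$-measurable.
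For $\epsilon>0$, put $E:=\{|x'|\le1/\epsilon,\ \min_ar_a\ge2\epsilon\}$ and
\[
\psi:=\I_E\Big(\chi-\frac{\E_0[\chi\I_E\mid\mathcal H_{j-1}]}
{\PP_0(E\mid\mathcal H_{j-1})}\Big),
\]
with $0/0=0$. Then $\psi$ is bounded and $\mathcal H_j$-measurable, and
$\E_0[\psi\mid\mathcal H_{j-1}]=0$. The events $E$ increase to an event of
probability one as $\epsilon\downarrow0$. If $\psi$ vanished for every
$\epsilon$, then $\chi$ would be a limit of $\mathcal H_{j-1}$-measurable
variables. So we can fix $\epsilon$ with $\E_0[\psi^2]>0$. Define
\[
\Xi:=\psi\,\frac{\phi(x;0,r-\epsilon\mathbf 1)}{\phi(x;x',r)}\ \text{ on }E,
\qquad\Xi:=0\ \text{ otherwise}.
\]
The ratio is uniformly bounded on $E$, since there $x'$ is bounded and each
$r_a\in[2\epsilon,J]$. Conditioning first on $\mathcal H_j$ and then on
$\mathcal H_{j-1}$, we find for every $h$ that
\[
\E_h[\Xi]=\E_0\big[\psi\,e^{\sum_ah_a^2(r_a-\epsilon-q_a)/2}\big]
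=\E_0\big[\psi\,e^{-\sum_ah_a^2(q'_a+\epsilon)/2}\big]=0 .
\]
Thus $f:=\E_0[\Xi\mid q,x]$ is bounded and has mean zero under every $h$. It
does not vanish, because $\E_0[f\chi]=\E_0[\psi\chi]=\E_0[\psi^2]>0$. \qed

\subsection{Proofs of the corollaries}

For Corollary \ref{cor:cont}, the support of $(\tau,|x(\tau)|)$ is a connected
arc. It consists of the ray $\{t_0\}\times[b(t_0),\infty)$ if $t_0>0$, then
the graph of $b$, and then the segment $\{T\}\times[0,b(T)]$ if $T<\infty$.
Suppose $b$ is non-increasing. Along the arc, $t$ never decreases and $|y|$
never increases. Since $\lambda$ has no atoms, some point $(t^*,k)$ with $k>0$
cuts off an initial portion of mass $\alpha$. This point satisfies the
condition of Theorem \ref{thm:umpu}.

Conversely, fix $t\in(t_0,T)$, and suppose a UMPU test exists at level
$\alpha=\PP_0(\tau\le t)$. Theorem \ref{thm:umpu} gives
$\PP_0(\tau<t^*)\le\alpha\le\PP_0(\tau\le t^*)$. The distribution function of
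$\tau$ is strictly increasing between $t_0$ and $T$, so $t^*=t$, and hence
$k=b(t)$. Later points of the support must lie in $\mathcal A$. Thus
$b(s)\le b(t)$ for $s>t$.

For Corollary \ref{cor:gs}, the support of $\lambda$ consists of the line
$\{T\}\times\R$ and the sets $\{t_j\}\times\{|y|\ge b_j\}$ for $j<J$. If it
lies in $\mathcal A\cup\mathcal R$ and $\lambda(\mathcal A)>0$, then $t^*=T$.
All interim stopping points must then lie in $\mathcal R$. Since $s_k$ is
non-increasing in $|y|$, this is equivalent to $s_k(b_j)\le T-t_j$ for all
$j<J$. Finally, $\lambda(\mathcal R)=\alpha$ is the equation defining $k$,
which has a solution exactly when $\PP_0(\tau<T)<\alpha$. \qed

\end{document}
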